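\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\ort}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pone}{\mathcal{P}^1(\bhv)}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{Equivalence of the Types of Stickiness in BHV Tree Spaces: A Short Proof by Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stickiness in BHV Tree Spaces by Pruning}
\institute{}
\maketitle

\begin{abstract}
The Fr\'echet mean of a distribution of phylogenetic trees can remain in an unresolved stratum of the Billera-Holmes-Vogtmann (BHV) space when the distribution is perturbed or replaced by a large sample. Lammers, Tran Van, Nye and Huckemann characterized three types of such stickiness by the positivity of the derivatives of the Fr\'echet function perpendicular to the stratum. We give a short proof of their theorem, for every codimension and assuming only a first moment. Each tree is pruned to the splits that could be added to the stratum. A single law of cosines then expresses the derivatives as expectations of explicit $1$-Lipschitz functions of the pruned tree. Neither the structure of the space of directions nor the recurrence of random walks is needed.
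\end{abstract}

\section{Introduction}

The tree space $(\bhv,d)$ of Billera, Holmes and Vogtmann \cite{bhv} makes it possible to average phylogenetic trees with different topologies. Let $\Pone$ be the set of its Borel probability distributions with finite first moment, and let $0$ be the tree without interior edges. The \emph{Fr\'echet mean} $b(\PP)$ of $\PP\in\Pone$ is the minimizer of the \emph{Fr\'echet function}
\begin{align*}
 F_\PP(x)=\frac12\int \left(d^2(x,z)-d^2(0,z)\right)\diff\PP(z),\qquad x\in\bhv .
\end{align*}
Unlike Euclidean averages, the means of large samples may be trapped in a stratum of lower dimension. This \emph{stickiness} was studied on open books in \cite{openbook} and on orthant spaces, which include $\bhv$, in \cite{barden}. For the kale, it was related in \cite{kale} to stability under mixing and under small changes in the Wasserstein distance
\begin{align*}
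 W_1(\PP,\QQ)=\inf_{\pi}\int d(z,z')\diff\pi(z,z'),
\end{align*}
where $\pi$ runs through the couplings of $\PP$ and $\QQ$.

For the strata of $\bhv$, these notions were shown to be equivalent, up to a nondegeneracy condition, by Lammers, Tran Van, Nye and Huckemann \cite[Theorem 4]{types}. Their proof writes the space of directions as a spherical join and imports a formula and two Lipschitz estimates for directional derivatives in Hadamard spaces (see \cite{flavors}). From these they infer the central fact that perpendicular derivatives are constant along a stratum, which is taken up again in \cite[Section 3.2]{statistics} together with a finer decomposition of the tangent cone. They conclude with the help of the nonexpansiveness of metric projections and the recurrence and oscillation of centered random walks. One implication, from positive derivatives to sample stickiness, also follows from the analysis of the logarithm map in \cite{barden}.

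In this note, the geometric part of the argument is replaced by one identity between distances, equation (\ref{eq:cosine}), which comes from applying Pythagoras' theorem twice. It yields the existence of the derivatives and a formula for them in which no base point occurs. Their Lipschitz properties then reduce to the triangle inequality, and the random walk is handled by taking one expectation. The background we quote is collected in Section \ref{sec:hadamard}; none of it concerns strata or derivatives.

Several ingredients have earlier sources. The linear growth of compatible splits along geodesics is known \cite{owen}, \cite[Proposition 1]{barden}; we prove it directly. Up to sign, our functions $\phi_\sigma$ extend the folded coordinates of \cite{openbook}, whose random walks were recently used in \cite{jaffe} to study sticking times in codimension one. The arrangement of the final implications, including the use of a point mass and of a random walk, is that of \cite{types}.

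\section{The BHV Tree Space and Pruning}

Let $E$ be the set of \emph{splits}, the partitions of the $N$ leaves and the root into two parts of size at least two. Two splits are \emph{compatible} if a part of one is disjoint from a part of the other. A tree is a vector $z\in[0,\infty)^E$ of edge lengths whose support, the set of \emph{splits of $z$}, is pairwise compatible. These vectors form $\bhv$, and $d(u,v)$ is the infimum of the Euclidean lengths of paths in $\bhv$ from $u$ to $v$. Thus $d(u,v)\geq\|u-v\|$, with equality if the segment from $u$ to $v$ lies in $\bhv$. There is exactly one shortest path between two trees \cite{bhv}, the \emph{geodesic}, which we parametrize by $[0,1]$ with constant speed.

For $I\subset E$, let $\bhv(I)$ consist of the trees all of whose splits are in $I$. \emph{Pruning} is the map $\bhv\to\bhv(I)$, $z\mapsto z_I$, which sets the coordinates outside $I$ to zero. It lengthens no path. Hence it is $1$-Lipschitz, and the geodesic between two trees of $\bhv(I)$ stays in $\bhv(I)$.

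\begin{lemma}[Pythagoras]\label{lem:pyth}
Let $I,J\subset E$ be disjoint, with every split in $I$ compatible with every split in $J$. Let $\alpha$ be the geodesic from $u$ to $v$ in $\bhv(I)$, and $\beta$ the geodesic from $u'$ to $v'$ in $\bhv(J)$. Then $\alpha+\beta$ is a geodesic and
\begin{align*}
 d^2(u+u',v+v')=d^2(u,v)+d^2(u',v').
\end{align*}
\end{lemma}

\begin{proof}
The path $\alpha+\beta$ lies in $\bhv$ and has constant speed $(d^2(u,v)+d^2(u',v'))^{1/2}$. No Lipschitz path $c$ with the same endpoints is shorter, since $c_I$ joins $u$ to $v$, $c_J$ joins $u'$ to $v'$, and $(\int\|\dot c\|)^2\geq(\int\|\dot c_I\|)^2+(\int\|\dot c_J\|)^2$ by Minkowski's inequality.
\qed
\end{proof}

Throughout, we fix a \emph{stratum} $\ort$, the set of trees whose set of splits is a given $A\subset E$, of codimension $N-2-|A|\geq1$. Its closure is $\overline\ort=\bhv(A)$.

\begin{definition}
Let $L$ be the set of splits outside $A$ that are compatible with all splits in $A$. We put
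\begin{align*}
 z^\perp=z_L\quad(z\in\bhv),\qquad \Sigma=\{\sigma\in\bhv(L):\|\sigma\|=1\}.
\end{align*}
For $x\in\ort$, let $r(x)>0$ be its smallest split length, with $r(x)=\infty$ if $A=\emptyset$.
\end{definition}

The set $\Sigma$ is nonempty because the codimension is positive. It is compact, being a finite union of unit spheres of closed orthants. Since $d(x,y)\geq\|x-y\|$,
\begin{align}\label{eq:near}
 d(x,y)<r(x)\quad\Longrightarrow\quad y\text{ has all splits in }A .
\end{align}
The remaining splits of a tree having all splits in $A$ belong to $L$. Such a tree is therefore of the form $x'+t\sigma$ with $x'\in\ort$, $\sigma\in\Sigma$ and $t\geq0$.

\section{Properties as a Hadamard Cone}\label{sec:hadamard}

For $u,v\in\bhv$ write $\langle u,v\rangle=\frac12\left(\|u\|^2+\|v\|^2-d^2(u,v)\right)$, which in general differs from the scalar product of $\RR^E$. We use three standard facts.

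\begin{description}
\item[(F1)] The space $\bhv$ is a Hadamard space and a Euclidean cone with vertex $0$ \cite[Section 4.1]{bhv}. In particular, for trees $p,u,v$, the geodesic $\gamma$ from $u$ to $v$ and $0\leq s\leq1$,
\begin{align}\label{eq:npc}
 d^2(p,\gamma(s))\leq(1-s)\,d^2(p,u)+s\,d^2(p,v)-s(1-s)\,d^2(u,v),
\end{align}
and $\langle tu,t'v\rangle=tt'\langle u,v\rangle$ for all $t,t'\geq0$.
\item[(F2)] Every $\PP\in\Pone$ has a unique Fr\'echet mean, and $d(b(\PP),b(\QQ))\leq W_1(\PP,\QQ)$ for $\PP,\QQ\in\Pone$ \cite[Proposition 4.3, Theorem 6.3]{sturm}.
\item[(F3)] If $X_1,X_2,\ldots$ are i.i.d.\ with law $\PP\in\Pone$ and $\PP_n=\frac1n\sum_{i=1}^n\delta_{X_i}$, then $W_1(\PP_n,\PP)\to0$ a.s. This combines the a.s.\ weak convergence of $\PP_n$ \cite[Theorem 11.4.1]{dudley} with the strong law for $\|X_i\|$, see \cite[Theorem 6.9]{villani}.
\end{description}

For $u\neq0$, (F1) gives $d^2(tu,v)=t^2\|u\|^2-2t\langle u,v\rangle+\|v\|^2$. Hence $-\langle u,v\rangle/\|u\|$ equals the Busemann function $\lim_{t\to\infty}(d(tu,v)-t\|u\|)$, and the triangle inequality yields
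\begin{align}\label{eq:lip}
 |\langle u,v\rangle-\langle u,v'\rangle|\leq\|u\|\,d(v,v')\qquad\text{for all }u,v,v'\in\bhv .
\end{align}

\section{The Perpendicular Directions}

For $\sigma\in\Sigma$, $z\in\bhv$ and $\QQ\in\Pone$ define
\begin{align*}
 \phi_\sigma(z)=-\langle\sigma,z^\perp\rangle,\qquad D_\sigma(\QQ)=\int\phi_\sigma\diff\QQ .
\end{align*}
By (\ref{eq:lip}), $\phi_\sigma(z)$ is $1$-Lipschitz in $z$ and $\|z\|$-Lipschitz in $\sigma$. So $D_\sigma(\QQ)$ is finite and continuous in $\sigma$, and integration against couplings gives
\begin{align}\label{eq:wlip}
 |D_\sigma(\PP)-D_\sigma(\QQ)|\leq W_1(\PP,\QQ).
\end{align}

We now relate these quantities to the terms in which the theorem of \cite{types} is stated. The \emph{Alexandrov angle} between two nonconstant geodesics from $x$ is the limit, as $p$ and $q$ tend to $x$ along them, of the angle at $x$ in a Euclidean triangle with the same side lengths as $x,p,q$. Geodesics at angle zero have the same \emph{direction}. The \emph{perpendicular directions} at $x\in\ort$ are those of the geodesics to trees $z\neq x$ whose nearest point in $\overline\ort$ is $x$. For $\sigma\in\Sigma$, the ray $t\mapsto x+t\sigma$, $t\geq 0$, is a unit speed geodesic. We denote its angle with the geodesic from $x$ to $z$ by $\angle_x(\sigma,z)$, and the right derivative of $F_\QQ(x+t\sigma)$ at $t=0$ by $\nabla_\sigma F_\QQ(x)$.

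\begin{lemma}\label{lem:key}
Let $x\in\ort$, $\sigma\in\Sigma$, $z\in\bhv$ and $h=d(x,z)$.
\begin{enumerate}
\item[(a)] For all $t\geq0$,
\begin{align*}
 t^2\;\leq\; d^2(x+t\sigma,z)-d^2(x,z)-2t\,\phi_\sigma(z)\;\leq\;\left(2+h/r(x)\right)t^2 .
\end{align*}
\item[(b)] $\phi_\sigma(z)=-h\cos\angle_x(\sigma,z)$, where the right side is read as $0$ if $z=x$.
\item[(c)] The perpendicular directions at $x$ are exactly the directions of the rays $t\mapsto x+t\tau$ with $\tau\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z'=z-z^\perp$ and let $\eta$ be the geodesic from $x$ to $z'$. The splits of $z^\perp$ are different from, and compatible with, those of $x$ and of $z'$. By Lemma \ref{lem:pyth}, the geodesic from $x$ to $z$ is therefore
\begin{align*}
 \gamma(s)=\eta(s)+sz^\perp,\qquad\text{and}\qquad h^2=d^2(x,z')+\|z^\perp\|^2 .
\end{align*}
Let $0<s\leq s_0:=(2+h/r(x))^{-1}$. Then $d(x,\eta(s))\leq sh<r(x)$, so $\eta(s)$ has all splits in $A$ by (\ref{eq:near}). Like the endpoints of $\eta$, it has no split in $L$. Thus $\eta(s)\in\ort$. Lemma \ref{lem:pyth}, now with $I=A$ and $J=L$, and (F1) give for all $t\geq0$
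\begin{align}
 d^2(x+t\sigma,\gamma(s))&=s^2d^2(x,z')+d^2(t\sigma,sz^\perp)\nonumber\\
 &=t^2+s^2h^2+2st\,\phi_\sigma(z).\label{eq:cosine}
\end{align}

(a) Put $p=x+t\sigma$ and $s=s_0$. Inserting (\ref{eq:cosine}) into (\ref{eq:npc}) and dividing by $s$ gives the lower bound. The upper bound follows from the triangle and Cauchy-Schwarz inequalities:
\begin{align*}
 d^2(p,z)&\leq\big(d(p,\gamma(s))+(1-s)h\big)^2\\
 &\leq\frac{d^2(p,\gamma(s))}{s}+(1-s)h^2=h^2+2t\,\phi_\sigma(z)+\frac{t^2}{s}.
\end{align*}

(b) For $h,t>0$, (\ref{eq:cosine}) says that the Euclidean triangle with the side lengths of $x$, $x+t\sigma$, $\gamma(s)$ has cosine $-\phi_\sigma(z)/h$ at $x$, whatever $t$ and $s\leq s_0$ are. For $h=0$ we have $z^\perp=0$.

(c) By Lemma \ref{lem:pyth}, for $y\in\ort$ and $w\in\bhv(L)$ the only point of $\overline\ort$ nearest to $y+w$ is $y$. So the rays are perpendicular. Conversely, if $x$ is nearest to $z\neq x$, then by the triangle inequality it is nearest to each $\gamma(s)$. For $s\leq s_0$ this forces $\eta(s)=x$, that is, $\gamma(s)=x+sz^\perp$.
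\qed
\end{proof}

\begin{corollary}\label{cor:criterion}
Let $\QQ\in\Pone$. Then $\nabla_\sigma F_\QQ(x)=D_\sigma(\QQ)$ for all $x\in\ort$ and $\sigma\in\Sigma$. Moreover, $b(\QQ)\in\ort$ if and only if $b(\QQ)$ has all splits in $A$ and $D_\sigma(\QQ)\geq0$ for all $\sigma\in\Sigma$.
\end{corollary}

\begin{proof}
Integrating Lemma \ref{lem:key}(a) in $z$ gives
\begin{align*}
 t^2/2\;\leq\; F_\QQ(x+t\sigma)-F_\QQ(x)-tD_\sigma(\QQ)\;\leq\; Ct^2,
\end{align*}
where $C=C(x,\QQ)$ is finite because $\QQ$ has a first moment. This proves the formula, and also ``only if'', as derivatives at a minimizer are nonnegative. For ``if'', write $b(\QQ)=x+t\sigma$ with $x\in\ort$, $\sigma\in\Sigma$ and $t\geq0$. Then $0\geq F_\QQ(x+t\sigma)-F_\QQ(x)\geq t^2/2$, so $t=0$.
\qed
\end{proof}

\section{Equivalence of the Notions of Stickiness}

\begin{definition}[{\cite{types}}]
With respect to $\ort$, a distribution $\PP\in\Pone$ is
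\begin{description}
\item[Wasserstein sticky] if $b$ maps some $W_1$-neighborhood of $\PP$ in $\Pone$ into $\ort$,
\item[perturbation sticky] if each $\QQ\in\Pone$ satisfies $b((1-t)\PP+t\QQ)\in\ort$ for all sufficiently small $t>0$,
\item[sample sticky] if, almost surely, the empirical measures of an i.i.d.\ sequence with law $\PP$ satisfy $b(\PP_n)\in\ort$ for all but finitely many $n$.
\end{description}
\end{definition}

For sample stickiness we need a classical fact on random walks. We prove it by a device from queueing theory, taking expectations in Lindley's recursion \cite{lindley,loynes}.

\begin{lemma}\label{lem:walk}
Let $\xi_1,\xi_2,\ldots$ be i.i.d., integrable and not a.s.\ zero. If, almost surely, $S_n=\xi_1+\dots+\xi_n\geq0$ for all but finitely many $n$, then $\EE\xi_1>0$.
\end{lemma}

\begin{proof}
Put $S_0=0$. The variables $R_k=\sup_{n\geq k}(S_k-S_n)\geq0$, $k\geq 0$, have a common law. By hypothesis, $(S_n)_{n\geq0}$ a.s.\ attains a minimum. So a.s.\ $R_0$ is finite and some $R_k$ vanishes, whence $q=\Pr(R_1=0)>0$. Since $R_0=(R_1-\xi_1)^+$, the difference
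\begin{align*}
 R_0-R_1=(\xi_1-R_1)^+-\xi_1
\end{align*}
is integrable. Its mean is zero, by dominated convergence applied to the centered variables $\min(R_0,c)-\min(R_1,c)$ as $c\to\infty$. As $R_1$ is independent of $\xi_1$, we obtain $\EE\xi_1=\EE(\xi_1-R_1)^+\geq q\,\EE\xi_1^+$. Thus $\EE\xi_1\leq0$ would force $\EE\xi_1=\EE\xi_1^+=0$, that is, $\xi_1=0$ a.s.
\qed
\end{proof}

\begin{theorem}[{\cite[Theorem 4]{types}}]\label{thm:main}
Let $N\geq4$, let $\ort\subset\bhv$ be a stratum of positive codimension, and let $\PP\in\Pone$ have mean $\mu=b(\PP)\in\ort$. The following are equivalent.
\begin{enumerate}
\item $\PP$ is Wasserstein sticky.
\item $\PP$ is perturbation sticky.
\item $\PP$ is sample sticky, and there is no perpendicular direction $\sigma$ at $\mu$ for which $d(\mu,z)\cos\angle_\mu(\sigma,z)=0$ for $\PP$-almost all $z$.
\item $\nabla_\sigma F_\PP(\mu)>0$ for every perpendicular direction $\sigma$ at $\mu$.
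\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:key}(b),(c) and Corollary \ref{cor:criterion}, the second condition in 3 says that no $\phi_\sigma$ with $\sigma\in\Sigma$ vanishes $\PP$-a.s., and 4 says that $D_\sigma(\PP)>0$ for all $\sigma\in\Sigma$.

``$4\Rightarrow1$'': By compactness, $\zeta=\min_{\sigma\in\Sigma}D_\sigma(\PP)>0$. Let $W_1(\PP,\QQ)<\min\{\zeta,r(\mu)\}$. Then $b(\QQ)$ has all splits in $A$ by (F2) and (\ref{eq:near}), and all $D_\sigma(\QQ)$ are positive by (\ref{eq:wlip}). Corollary \ref{cor:criterion} gives $b(\QQ)\in\ort$.

``$1\Rightarrow2$'': Leaving the mass $(1-t)\PP$ in place shows that $W_1(\PP,(1-t)\PP+t\QQ)\leq t\,W_1(\PP,\QQ)$.

``$2\Rightarrow4$'': Given $\sigma\in\Sigma$, perturb by the point mass at the tree $\sigma$ itself. As $\phi_\sigma(\sigma)=-1$, Corollary \ref{cor:criterion} gives $(1-t)D_\sigma(\PP)-t\geq0$ for some $0<t<1$.

``$4\Rightarrow3$'': We have shown that 1 holds, so $\PP$ is sample sticky by (F3). No $\phi_\sigma$ vanishes $\PP$-a.s., since its integral is positive.

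``$3\Rightarrow4$'': Fix $\sigma\in\Sigma$. By Corollary \ref{cor:criterion}, $\sum_{i=1}^n\phi_\sigma(X_i)=nD_\sigma(\PP_n)\geq0$ whenever $b(\PP_n)\in\ort$. Lemma \ref{lem:walk} with $\xi_i=\phi_\sigma(X_i)$ gives $D_\sigma(\PP)>0$.
\qed
\end{proof}

\section{Application: The Smallest Degree of Stickiness}

In \cite{types}, the derivative $D_\sigma(\PP)$ of a sticky distribution is called its \emph{degree of stickiness} in direction $\sigma$. The smallest degree $\zeta$ controls how far $\PP$ can be moved before its mean leaves the stratum.

\begin{corollary}
If $\PP$ satisfies the equivalent conditions of Theorem \ref{thm:main}, then
\begin{align*}
 \min\{\zeta,r(\mu)\}\;\leq\;\inf\{W_1(\PP,\QQ):\QQ\in\Pone,\ b(\QQ)\notin\ort\}\;\leq\;\zeta .
\end{align*}
In particular, the infimum equals $\zeta$ if $\mu$ has no split shorter than $\zeta$.
\end{corollary}

\begin{proof}
The lower bound was obtained in ``$4\Rightarrow1$''. Choose $\sigma$ with $D_\sigma(\PP)=\zeta$, let $c>\zeta$ and put $\QQ_t=(1-t)\PP+t\delta_{(c/t)\sigma}$ for $0<t<1$. Then $D_\sigma(\QQ_t)=(1-t)\zeta-c<0$, so $b(\QQ_t)\notin\ort$ by Corollary \ref{cor:criterion}, while $W_1(\PP,\QQ_t)\leq c+t\int\|z\|\diff\PP(z)$. Let $t\to0$ and $c\to\zeta$.
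\qed
\end{proof}

\end{document}
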